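# A Short Proof of Li's Theorem on Over-Relaxed (A, η, m)-Proximal Point Algorithms, and a Non-Degenerate Version

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

F. Li stated a solvability and linear convergence theorem for an over-relaxed proximal point algorithm with (A, η, m)-monotone operators in a Hilbert space. We prove it, with all its conclusions, by one application of the Cauchy–Schwarz inequality: its hypotheses can hold only in the zero space. We then give a short proof of a version with nontrivial instances. This version drops the offending inequality and corrects the rate. In return, it places the Lipschitz condition at 0 on the operator whose zeros solve the equation, on a ball large enough for the residuals, and it requires the relaxation parameters to converge. An example on the real line attains the corrected rate and shows that the original rate fails once the inequality is dropped.

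**Keywords:** Over-Relaxed Proximal Point Algorithm; (A, η, m)-Monotonicity; Resolvent Operator; Degenerate Hypotheses; Linear Convergence

## 1. Introduction

The proximal point algorithm is a basic method for monotone inclusions. Rockafellar [1] proved that it converges linearly when the inverse operator is Lipschitz continuous at 0. Eckstein and Bertsekas [2] studied its relaxed form, and Tao and Yuan [3] obtained linear rates for that form under Rockafellar's condition. In another direction, Lan [4] introduced (A, η)-monotone operators and their resolvents, and Verma [5] proposed an over-relaxed algorithm for A-maximal monotone operators.

Li [6] combined these last two developments to treat the following problem in a real Hilbert space $H$:

Find $x\in H$ such that

$$B(x)-R(A(x))=0,\qquad R=(A+\rho M)^{-1}, \tag{1}$$

where $A,B:H\to H$, $\eta:H\times H\to H$, $\rho>0$, and $M:H\to 2^H$ is (A, η, m)-maximal monotone. The main result, [6, Theorem 3.1], asserts unique solvability of (1) and linear convergence of the algorithm at an explicit rate. The argument given there uses two lemmas, a contraction, an auxiliary sequence and a chain of error estimates.

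The purpose of this paper is to prove that theorem without any of these. The operator $A$ is assumed $r$-strongly η-monotone and κ-Lipschitz, and η is assumed τ-Lipschitz. If $H$ has two distinct points, this forces $r\le\kappa\tau$, whereas another hypothesis forces $\kappa\tau<r$. Hence $H=\{0\}$, and all the conclusions follow (Theorem 3.1).

This proof is complete, but it shows that the theorem says nothing about any nonzero space. We therefore add Theorem 3.2, a convergence result under modified hypotheses that can be met. Example 3.1 shows that the rate has to be modified as well.

We know of no earlier statement that Li's hypotheses are degenerate. The closest criticism we recall is Huang's note [7] on the convergence claim of [5]; we have not been able to compare its argument with ours. Saeidi [8] showed in a similar spirit that the hypotheses of some other iterative methods are more restrictive than they appear. The estimates in Theorem 3.2 adapt those of [1] and [3]. Measuring the error after applying an auxiliary operator is also an existing idea, used in [5,6] and, for pairs of operators, in [9].

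## 2. Preliminaries

We first fix the terminology. The inequalities below are required for all $x,y\in H$, and the constants in Definition 2.1 are positive.

**Definition 2.1.** Let $G:H\to H$.

i) $G$ is δ-strongly monotone if $\langle Gx-Gy,x-y\rangle\ge\delta\|x-y\|^2$.

ii) $G$ is $r$-strongly η-monotone if $\langle Gx-Gy,\eta(x,y)\rangle\ge r\|x-y\|^2$.

iii) $G$ is κ-Lipschitz if $\|Gx-Gy\|\le\kappa\|x-y\|$, and μ-expanding if $\|Gx-Gy\|\ge\mu\|x-y\|$.

iv) η is τ-Lipschitz if $\|\eta(x,y)\|\le\tau\|x-y\|$.

v) $M$ is (A, η, m)-maximal monotone if $A+\rho M$ is onto for every $\rho>0$ and
$$\langle u-v,\eta(x,y)\rangle\ge-m\|x-y\|^2\qquad(u\in M(x),\ v\in M(y)).$$

**Definition 2.2.** For $\Phi:H\to2^H$, the inverse $\Phi^{-1}$ is $(s,t)$-Lipschitz continuous at 0 if there is $x^*$ with $0\in\Phi(x^*)$ such that
$$\|x-x^*\|\le s\|w\|\quad\text{whenever } w\in\Phi(x),\ \|w\|\le t.$$
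Here $s\ge0$ and $0<t\le\infty$. In [6], such an $s$ is assumed to exist for every finite $t$.

We say that $x_n$ converges linearly to $x^*$ with rate $q<1$ if $\|x_{n+1}-x^*\|\le(q+o(1))\|x_n-x^*\|$. Throughout, we write
$$T=A\circ B,\qquad S=A\circ R\circ A.$$

The next lemma collects standard facts; the resolvent bound is Lan's [4]. The proof of Theorem 3.1 does not use it.

**Lemma 2.1.** *Let η be τ-Lipschitz, $A$ be κ-Lipschitz and $r$-strongly η-monotone, and $B$ be β-Lipschitz and δ-strongly monotone. Let $M$ be (A, η, m)-maximal monotone and $0<\rho<r/m$. Then $B$ is bijective, $R$ is single-valued on $H$, and*

$$\|Rx-Ry\|\le\frac{\tau}{r-\rho m}\|x-y\|, \tag{2}$$

$$\frac{r\delta}{\tau}\|x-y\|\le\|Tx-Ty\|\le\kappa\beta\|x-y\|. \tag{3}$$

**Proof.** For each $z$, the map $x\mapsto x-\delta\beta^{-2}(Bx-z)$ multiplies squared distances by at most $1-\delta^2/\beta^2$. Its unique fixed point is the unique solution of $Bx=z$.

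If $z_i\in Ax_i+\rho M(x_i)$ for $i=1,2$, then
$$(r-\rho m)\|x_1-x_2\|^2\le\langle z_1-z_2,\eta(x_1,x_2)\rangle\le\tau\|z_1-z_2\|\,\|x_1-x_2\|.$$
Since $A+\rho M$ is onto, this gives the claims about $R$. Finally, the Cauchy–Schwarz inequality shows that $A$ is $(r/\tau)$-expanding and $B$ is δ-expanding. Together with the Lipschitz bounds, this gives (3). □

## 3. Algorithms and Approximation-Solvability

We recall the algorithm and the theorem of [6].

**Algorithm 3.1.** Step 1. Take any $x_0\in H$.

Step 2. Take nonnegative sequences $\{\alpha_n\},\{\sigma_n\},\{\rho_n\}$ with
$$\sum_n\sigma_n<\infty,\qquad\alpha=\limsup_n\alpha_n\ge1,\qquad\rho_n\uparrow\rho\in(0,r/m).$$

Step 3. For $n\ge0$, take $y_n$ and $x_{n+1}$ satisfying

$$Tx_{n+1}=(1-\alpha_n)Tx_n+\alpha_ny_n,\qquad\|y_n-Sx_n\|\le\sigma_n\|y_n-Tx_n\|. \tag{4}$$

As in the algorithm printed in [6], the resolvent in (4) has the fixed parameter ρ.

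**Theorem 3.1** ([6, Theorem 3.1]). *Let $A,B,M,\eta,H$ be as in problem (1), and suppose that:*

*i) η is τ-Lipschitz; $A$ is κ-Lipschitz and $r$-strongly η-monotone; $B$ is β-Lipschitz and δ-strongly monotone; and $B^{-1}$ is μ-expanding, with $\mu\delta\le1$;*

*ii) $(A\circ B-A+\rho M)^{-1}$ is $(s,t)$-Lipschitz continuous at 0;*

*iii) for some $\lambda>0$ and some γ with $\frac12<\gamma<\frac12+\frac1{2\lambda}$,*
$$\langle Sx-Sy,Tx-Ty\rangle\ge\gamma\|Sx-Sy\|^2\qquad(x,y\in H); \tag{5}$$

*iv) the sequence $\{x_n\}$ of Algorithm 3.1 is bounded;*

*v) the constants satisfy*
$$\begin{cases}\sqrt{1-2\delta+\beta^2}+\dfrac{\kappa\tau}{r-\rho m}<1,\\[2mm]
\kappa\beta\tau\sqrt{(\alpha-1)^2+\kappa^2\varepsilon^2[\alpha^2-2\gamma\alpha(\alpha-1)]}<r\delta,\\[2mm]
\varepsilon=\dfrac{s\tau}{\mu\sqrt{\rho^2\tau^2+r^2(2\gamma-1)}}<1.\end{cases} \tag{6}$$

*Then (1) has a unique solution $x^*$, and $x_n$ converges linearly to $x^*$ with rate*
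$$\frac{\kappa\beta\tau}{r\delta}\sqrt{1-\alpha\{2(1-\gamma\kappa^2\varepsilon^2)-\alpha[1-(2\gamma-1)\kappa^2\varepsilon^2]\}}<1. \tag{7}$$

**Proof.** Since $0<r-\rho m\le r$, the first inequality in (6) gives $\kappa\tau<r$. For all $x,y\in H$,
$$r\|x-y\|^2\le\langle Ax-Ay,\eta(x,y)\rangle\le\kappa\tau\|x-y\|^2,$$
so $x=y$. Thus $H=\{0\}$, the unique solution of (1) is $x^*=0$, and $x_n=x^*$ for every $n$. The convergence estimate therefore holds with any rate. The radicand in (7) expands to the radicand in the second line of (6), so the number (7) is less than 1. □

**Remark 3.1.** The text of [6] has several misprints, and the proof does not rest on our way of resolving them.

1) The first radical in (6) can be read as covering the fraction too, although the proof in [6] uses the form above. If $H\ne\{0\}$, then $\beta\ge\delta$, so $1-2\delta+\beta^2\ge(1-\delta)^2\ge0$. This reading therefore also gives $\kappa\tau<r$.

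2) The definition of Lipschitz continuity is printed with $\|x-y\|^2$ on the right. Taken literally, it gives $r\le\kappa\tau\|x-y\|$ for all $x\ne y$, which again forces $H=\{0\}$.

3) Following the last lines of the proof in [6], we read $\limsup\alpha_n$ for $\limsup\sigma_n$ in Step 2, τ for $t$ in the formula for ε, and ε for the undefined letter $d$ in the rate. That proof also uses $\rho_n$ in the resolvent. None of this affects the deduction that $H=\{0\}$.

We turn to a version that applies in nonzero spaces. Put
$$\Phi(x)=A(Bx)-Ax+\rho M(Bx).$$
By the definition of $R$,
$$w\in\Phi(x)\iff Bx=R(Ax+w). \tag{8}$$
So the zeros of Φ are exactly the solutions of (1). The operator in condition ii) has $M(x)$ in place of $M(Bx)$, and it agrees with Φ when $B=I$.

Let $c>0$ be a constant such that $\|Ax-Ay\|\le c\|Tx-Ty\|$ for all $x,y$. By (3) we may always take $c=\kappa\tau/(r\delta)$. If $B=I$, we may take $c=1$.

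**Theorem 3.2.** *Let $A,B,M,\eta,H$ be as in problem (1), with $0<\rho<r/m$. Assume condition i), and assume (5) for some $\gamma>\frac12$. Let $x_n,y_n$ satisfy (4) with nonnegative parameters $\alpha_n\to\alpha\ge1$ and $\sigma_n\to0$. Suppose that*

*ii′) $\Phi^{-1}$ is $(s,t)$-Lipschitz continuous at 0, and $c\|Tx_n-Sx_n\|\le t$ for all large $n$.*

*Put*
$$a=\frac{\kappa cs}{\mu},\qquad k=\frac{a}{\sqrt{1+(2\gamma-1)a^2}},\qquad\theta=\sqrt{(\alpha-1)^2+k^2\max\{0,\ \alpha^2-2\gamma\alpha(\alpha-1)\}}.$$
*Then (1) has a unique solution $x^*$, and*
$$\|Tx_{n+1}-Tx^*\|\le(\theta+o(1))\|Tx_n-Tx^*\|. \tag{9}$$
*If $\theta<1$, then $\|x_n-x^*\|=O(q^n)$ for every $q\in(\theta,1)$. If $\kappa\beta\tau\theta<r\delta$, then $x_n$ converges linearly to $x^*$ with rate $\kappa\beta\tau\theta/(r\delta)$.*

**Proof.** Definition 2.2 provides a zero $x^*$ of Φ, and taking $w=0$ there shows that it is the only one. By (8), it is the unique solution of (1). In particular, $Sx^*=Tx^*$. Set
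$$u_n=Tx_n-Tx^*,\qquad v_n=Sx_n-Sx^*,\qquad p_n=B^{-1}(R(Ax_n)).$$
Then $Tp_n=Sx_n$ and $u_n-v_n=Tx_n-Sx_n$. From now on, $n$ is large.

By (8), $w_n=Ax_n-Ap_n$ belongs to $\Phi(p_n)$, and $\|w_n\|\le c\|u_n-v_n\|\le t$. Hence
$$\|v_n\|\le\kappa\|Bp_n-Bx^*\|\le\frac\kappa\mu\|p_n-x^*\|\le\frac{\kappa s}{\mu}\|w_n\|\le a\|u_n-v_n\|.$$
Condition (5) says that $\langle u_n,v_n\rangle\ge\gamma\|v_n\|^2$, so
$$\|u_n\|^2\ge\|u_n-v_n\|^2+(2\gamma-1)\|v_n\|^2.$$
These two displays give $\|u_n-v_n\|\le\|u_n\|$ and $\|v_n\|\le k\|u_n\|$. Since $\alpha\ge1$, another use of (5) gives
$$\|(1-\alpha)u_n+\alpha v_n\|^2\le(\alpha-1)^2\|u_n\|^2+[\alpha^2-2\gamma\alpha(\alpha-1)]\|v_n\|^2\le\theta^2\|u_n\|^2.$$

By (4), the error $e_n=y_n-Sx_n$ satisfies $\|e_n\|\le\sigma_n(\|e_n\|+\|u_n\|)$, and
$$u_{n+1}=(1-\alpha)u_n+\alpha v_n+(\alpha-\alpha_n)(u_n-v_n)+\alpha_ne_n.$$
Therefore
$$\|u_{n+1}\|\le\Big(\theta+|\alpha-\alpha_n|+\frac{\alpha_n\sigma_n}{1-\sigma_n}\Big)\|u_n\|,$$
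which is (9). The last two assertions follow from (9) and (3). □

**Remark 3.2.** 1) The maps $T$ and $S$ are Lipschitz, so the residuals $Tx_n-Sx_n$ are bounded whenever $\{x_n\}$ is. Under the convention of [6] that an $s$ exists for every $t$, condition iv) thus provides a radius $t$ suitable for ii′).

2) If $\gamma\ge1$ and $1\le\alpha<2$, then $\theta<1$ automatically. Indeed, $k<1$ and $\theta^2\le(\alpha-1)^2+k^2\alpha(2-\alpha)<1$.

3) Let $A=B=I$ and $\eta(x,y)=x-y$, and let $M$ be maximal monotone. We may take $\gamma=\kappa=\mu=c=1$. For $1\le\alpha<2$ we get $\theta^2=1-\alpha(2-\alpha)/(1+s^2)$, which is the factor in [3, Theorem 3.5].

Condition ii′) includes the existence of a solution. The next result derives it from a satisfiable substitute for the first inequality in (6).

**Proposition 3.1.** *Under the hypotheses of Lemma 2.1, suppose that $\kappa\tau/(r-\rho m)<\delta$. Then ii′) holds with $t=\infty$ and*
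$$s=\frac{\tau}{\delta(r-\rho m)-\kappa\tau}.$$

**Proof.** By (2), $B^{-1}\circ R\circ A$ is a contraction with constant $\kappa\tau/[\delta(r-\rho m)]$. Its fixed point $x^*$ solves (1). If $w\in\Phi(x)$, then (8) and (2) give
$$\delta\|x-x^*\|\le\|R(Ax+w)-R(Ax^*)\|\le\frac{\tau}{r-\rho m}\big(\kappa\|x-x^*\|+\|w\|\big).$$
Rearranging proves the claim. □

**Example 3.1.** Let $H=\mathbb R$, $A=I$, $B=2I$, $\eta(x,y)=x-y$ and $M(x)=\{0\}$. Take $\rho=20$ and $m=1/80$. Then $R=S=I$ and $T=2I$. Both Φ and the operator in ii) are the identity. Conditions i)–iii) hold with
$$r=\kappa=\tau=s=t=1,\qquad\beta=\delta=\gamma=2,\qquad\mu=\tfrac12,\qquad\lambda=\tfrac14.$$
With $x_0=1$, $\alpha_n=1$ and $\sigma_n=0$, the algorithm gives $x_n=2^{-n}$.

1) Theorem 3.2 applies with $c=\frac12$, $a=1$ and $k=\theta=\frac12$. It gives the exact rate $\frac12$.

2) Every hypothesis of Theorem 3.1 holds except the first inequality in (6). The substitute in Proposition 3.1 holds too, since $\kappa\tau/(r-\rho m)=\frac43<2$. Yet the number (7) equals $\varepsilon=2/\sqrt{403}<\frac1{10}$. So the rate (7) becomes false if that inequality is deleted or replaced by the substitute.

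3) Suppose instead that $\alpha_n=1$ when $n$ is a perfect square and $\alpha_n=0$ otherwise. Then $\limsup\alpha_n=1$, but $x_n=2^{-\lceil\sqrt n\rceil}$ does not decay geometrically. So the limit of $\alpha_n$ in Theorem 3.2 cannot be replaced by an upper limit.

## 4. Conclusions

Li's theorem is true because its hypotheses force $H=\{0\}$, and the Cauchy–Schwarz inequality is enough to prove it. The first inequality in (6), which causes this collapse, cannot be removed while keeping the stated rate. Under conditions i), (5) and ii′), with $\alpha_n\to\alpha\ge1$ and $\sigma_n\to0$, the same iteration satisfies (9), and it converges geometrically whenever $\theta<1$.
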